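# The Optimal Error Exponent of Adaptive Social Learning over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The accuracy of adaptive social learning depends on the policy by which the agents combine their beliefs. Hu, Bordignon, Vlaski, and Sayed bounded the steady-state error exponent and found the optimal Perron eigenvectors when a single wrong hypothesis limits the performance. This paper removes that restriction. It first derives an exact formula for the optimal exponent, valid on directed graphs and for mismatched and spatially dependent signals. No data-independent policy that keeps the network connected can exceed this value, even if it is time-varying or random. The paper then characterizes the optimal eigenvectors and constructs an explicit one with a sharp performance guarantee. Finally, it determines the transient exponent at every signal-to-noise ratio. For independent agents with accurate models and uniform initial beliefs, a doubly stochastic policy trails the fastest policy by at most $1/\delta$ iterations to leading order in the step-size $\delta$, and this delay is sharp.

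## I. Introduction

In social learning, the agents of a network observe private data streams and exchange beliefs in order to select one of finitely many hypotheses [2]–[4]. The classical rules treat old and new evidence alike, so they react slowly when the state of nature changes.

The adaptive social learning (ASL) strategy of [5] discounts old evidence through a step-size $\delta$. Its error probability settles at a level of order $e^{-\Phi/\delta}$, where the error exponent $\Phi$ depends on the Perron eigenvector of the combination matrix. We ask how large this exponent can be made, which policies achieve the maximum, and how much adaptation time they cost.

*Related works:* The closest work is that of Hu, Bordignon, Vlaski, and Sayed [1], which builds on the large-deviation analysis in [5], [6]. For independent agents and a fixed matrix, they bound the exponent by the sum of the agents' individual exponents for the hardest wrong hypothesis. They show that the bound is attained exactly when an eigenvector tuned to that hypothesis is also good enough for all the others. They also give a sufficient condition for approaching it when some agents are misleading. Outside these cases, neither the optimal exponent nor the optimal eigenvector is determined. Their analysis of the adaptation time uses a Gaussian approximation for the low signal-to-noise ratio (SNR) regime.

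For non-adaptive learning, [7] likewise gives an upper bound and conditions for reaching it. Bajović et al. [8] optimize the Perron eigenvector of a consensus estimator by semidefinite programming when the data are Gaussian with equal means. For identically distributed agents, they also show that random matrices cannot outperform a fusion center, which is the nearest precedent for our converse. With accurate models, the centralized exponent can be recovered by reweighting the local updates [9], [10], and the remaining subexponential loss is studied in [10]–[12].

*Contributions:* Our first result solves the optimization problem of [1] in all cases (Theorem 1). It also covers dependent agents and the constraints imposed by a directed graph, and its converse holds for time-varying and random policies. We then give a necessary and sufficient condition for an eigenvector to be optimal (Theorem 2), of which the rule in [1] is the one-hypothesis case. We determine the exact fraction of the bound in [1] that the agents' critical values guarantee (Theorem 3). For the transient phase, we obtain the exact optimal exponent (Theorem 4) and a sharp delay bound that needs no low-SNR approximation (Theorem 5).

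The proofs use several classical tools: exponential change of measure [13], Kolmogorov's absolute probability vectors [14], cycle decompositions [15], and max-times eigenvalues [16], [17].

## II. Problem Setting

### A. Background

**Network model:** The agents $\mathcal N=\{1,\dots,N\}$ are the nodes of a directed graph. It contains the edge $(\ell,k)$ if agent $k$ can receive from agent $\ell$.

**Assumption 1 (Strong connectivity).** The graph is strongly connected and has at least one self-loop.

A *combination matrix* $A=[a_{\ell k}]$ is nonnegative, vanishes off the edges, and has columns that sum to one. A *policy* specifies, for each $\delta$, a sequence $A_1,A_2,\dots$ of combination matrices. The sequence may be random, with arbitrary dependence over time, but it is independent of the observations.

A policy is *static* if it always uses one deterministic matrix $A$ that is positive on every edge and does not depend on $\delta$. Such a matrix is primitive. Hence $A^me_k$ converges geometrically to the positive Perron eigenvector $\pi$, where $e_k$ is the $k$th basis vector, $A\pi=\pi$, and $\mathbf 1^\top\pi=1$. We write $\mathcal P$ for the set of Perron eigenvectors of static policies.

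**Observation model:** The profiles $(\xi_{1,i},\dots,\xi_{N,i})$ are i.i.d. over time $i$ with joint law $f$. Agent $k$ holds a likelihood $L_k(\cdot|\theta)$ for each hypothesis in $\Theta=\{\theta_1,\dots,\theta_H\}$. None of these needs to equal the actual law of its signal. The true hypothesis is $\theta_1$. Unless stated otherwise, $\theta$ ranges over the wrong hypotheses. Define

$$
x_{k,i}(\theta)=\log\frac{L_k(\xi_{k,i}|\theta_1)}{L_k(\xi_{k,i}|\theta)},\qquad \Lambda(w;\theta)=\log\mathbb E\,e^{w^\top x_i(\theta)},\tag{1}
$$

where $x_i(\theta)\in\mathbb R^N$ stacks the log-likelihood ratios. Let $d_k(\theta)$ and $\Lambda_k(t;\theta)$ be the mean and the logarithmic moment generating function (LMGF) of $x_{k,i}(\theta)$. Let $S(\theta)$ be the set of agents for which $x_{k,i}(\theta)$ is not almost surely zero.

**Assumption 2 (Regularity).** For every hypothesis in $\Theta$, the laws $f$ and $\prod_kL_k(\cdot|\theta)$ have the same null sets. For every wrong hypothesis, $S(\theta)\neq\emptyset$ and $\Lambda(\cdot;\theta)$ is finite on $\mathbb R^N$.

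Assumptions 1 and 2 hold throughout. They are satisfied under the conditions used for the error exponents in [1]. The next assumption is used only where stated.

**Assumption 3 (Independence and self-loops).** The signals are independent across agents, and every agent has a self-loop.

### B. Adaptive social learning strategy

In ASL [5], agent $k$ forms the intermediate belief $\psi_{k,i}\propto\mu_{k,i-1}^{1-\delta}L_k^\delta(\xi_{k,i}|\cdot)$. It then sets $\mu_{k,i}\propto\prod_\ell\psi_{\ell,i}^{[A_i]_{\ell k}}$. The initial beliefs are fixed and positive. The log-belief ratios $\lambda_{k,i}(\theta)=\log[\mu_{k,i}(\theta_1)/\mu_{k,i}(\theta)]$, stacked over the agents, obey

$$
\lambda_i(\theta)=A_i^\top\big[(1-\delta)\lambda_{i-1}(\theta)+\delta x_i(\theta)\big].\tag{2}
$$

The error probability of agent $k$ is $p_{k,i}=\mathbb P[\exists\theta:\lambda_{k,i}(\theta)\le0]$.

### C. Steady-state learning performance

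The steady-state error exponent of a policy is

$$
\mathcal E=\limsup_{\delta\to0}\Big(-\delta\log\limsup_{i\to\infty}\max_kp_{k,i}\Big).\tag{3}
$$

For $w\in\mathbb R^N$ and a probability vector $\pi$, let

$$
G(w;\theta)=-\int_0^1\frac{\Lambda(-rw;\theta)}{r}\,dr,\tag{4}
$$

$$
\Phi(\pi,\theta)=\max_{s\ge0}G(s\pi;\theta),\qquad\Phi(\pi)=\min_\theta\Phi(\pi,\theta).\tag{5}
$$

A static policy has $\mathcal E=\Phi(\pi)$. This is the exponent found in [5] and [1, Thm. 1]; Lemma 3 in Appendix A proves it under our assumptions. It is positive exactly when the consistency condition $\sum_k\pi_kd_k(\theta)>0$ holds for every $\theta$.

## III. Maximizing Error Exponent

The best exponent available to static policies is

$$
\Phi^\star=\sup_{\pi\in\mathcal P}\Phi(\pi).\tag{6}
$$

### A. Preliminary definitions

We associate with $G$ the rate function

$$
I(y;\theta)=\sup_{w\in\mathbb R^N}\big\{G(w;\theta)-w^\top y\big\}.\tag{7}
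$$

It measures the cost of a fluctuation in which the discounted averages of the agents' log-likelihood ratios are close to $y$.

A *cycle* $\Gamma$ is a simple directed cycle of the graph, and self-loops count as cycles. Let $\mathbf 1_\Gamma$ be the indicator vector of its nodes, and set

$$
\overline{\mathcal P}=\operatorname{conv}\{\mathbf 1_\Gamma/|\Gamma|:\Gamma\text{ is a cycle}\}.\tag{8}
$$

Section III-D shows that $\mathcal P$ lies in this polytope and contains its relative interior. Under Assumption 3, $\mathcal P$ therefore consists of all positive probability vectors, and (6) is the problem posed in [1].

We call a policy *persistent* if there is an $\eta>0$ such that, for each $\delta$, some integer $B\ge1$ satisfies

$$
\mathbb E\min_k\,[A_jA_{j+1}\cdots A_{j+B-1}]_{\ell k}\ge\eta\qquad\text{for all }j,\ell.\tag{9}
$$

Thus every agent keeps some influence on the network. Static policies and i.i.d. gossip on a connected graph are persistent. Since $B$ may depend on $\delta$, mixing may be arbitrarily slow.

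Following [1], an agent outside $S(\theta)$ is called *$\theta$-uninformative*. An agent in $S(\theta)$ is *$\theta$-informative* if $d_k(\theta)>0$ and *$\theta$-conflicting* otherwise. The *critical value* $\tau_k(\theta)$ of an informative agent is the unique positive root of $\Lambda_k(-t;\theta)=0$. It is denoted by $-t_k^{\sf nc}(\theta)$ in [1]. Put

$$
g_k(t;\theta)=-\int_0^t\frac{\Lambda_k(-r;\theta)}{r}\,dr,\qquad\Phi_\Sigma=\min_\theta\sum_k\max_{t\ge0}g_k(t;\theta).\tag{10}
$$

For an informative agent the maximum occurs at $\tau_k(\theta)$. Independent agents satisfy $G(w;\theta)=\sum_kg_k(w_k;\theta)$, which gives the bound $\Phi^\star\le\Phi_\Sigma$ of [1, Thm. 2].

### B. General results

**Theorem 1 (Optimal error exponent).**

*i) The optimal exponent is*

$$
\Phi^\star=\min\Big\{\max_\theta I(y_\theta;\theta):\ \sum_\theta\alpha_\theta\mathbf 1_\Gamma^\top y_\theta\le0\ \text{ for every cycle }\Gamma\Big\},\tag{11}
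$$

*where the minimum is over vectors $y_\theta\in\mathbb R^N$ and probability vectors $\alpha$ on the wrong hypotheses.*

*ii) Every persistent policy satisfies $\mathcal E\le\Phi^\star$. If $S(\theta)=\mathcal N$ for all $\theta$, then every policy satisfies $\mathcal E\le\Phi^\star$.*

*Proof:* See Appendix B. ∎

If all agents have self-loops, the constraint in (11) says that $\sum_\theta\alpha_\theta y_\theta\le0$ entrywise. The formula then selects the cheapest family of fluctuations, one for each wrong hypothesis, such that every weighting of the agents is misled by at least one of them. The bound $\Phi_\Sigma$ corresponds to using a single hypothesis. The topology enters only through its cycles.

Part ii) shows that switching or randomizing among matrices tuned to different hypotheses brings no gain. Example 3 in Section V shows that it would fail with no condition at all.

**Theorem 2 (Optimal Perron eigenvector).** *Suppose $\Phi^\star>0$. For $\pi\in\overline{\mathcal P}$ with $\Phi(\pi)>0$, let $s_\theta>0$ be the unique maximizer in (5).*

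*i) $\Phi(\pi)=\Phi^\star$ if and only if some probability vector $\alpha$, supported on $\{\theta:\Phi(\pi,\theta)=\Phi(\pi)\}$, satisfies $\sum_\theta\alpha_\theta\mathbf 1_\Gamma^\top\nabla G(s_\theta\pi;\theta)\le0$ for every cycle $\Gamma$.*

*ii) Under Assumption 3, these inequalities are equivalent to*

$$
\sum_\theta\frac{\alpha_\theta}{s_\theta}\Lambda_k(-s_\theta\pi_k;\theta)=0\ \text{ if }\pi_k>0,\qquad\sum_\theta\alpha_\theta d_k(\theta)\le0\ \text{ if }\pi_k=0.\tag{12}
$$

*iii) If there are no uninformative agents, exactly one $\pi\in\overline{\mathcal P}$ attains $\Phi^\star$. If Assumption 3 holds and there are no conflicting agents, a static policy attains $\Phi^\star$.*

*Proof:* See Appendix C. ∎

By (12), the optimal centrality of an agent is the critical value of a mixture of its own LMGFs. The mixing parameters $(\alpha_\theta,s_\theta)$ are common to all agents. When $\alpha$ is a point mass at $\theta$, we recover the rule $\pi_k\propto\tau_k(\theta)$ of [1].

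If an optimal $\pi$ lies outside $\mathcal P$, mix it with weight $\epsilon$ with a relative interior point of $\overline{\mathcal P}$. Keeping the same $s_\theta$ in (5) shows that the resulting static policy has exponent $\Phi^\star-O(\epsilon)$.

The design in [1] is built from critical values, so we next ask what these values alone can guarantee. Suppose that there are no conflicting agents. Form an auxiliary multigraph on $\mathcal N$ as follows: for each $\theta$ and all $k,\ell\in S(\theta)$, draw an arc $k\to\ell$ with label $\theta$ and gain $\tau_k(\theta)/\tau_\ell(\theta)$.

Let $\kappa\ge1$ be the largest geometric mean of the gains along a closed walk. It is attained on a simple cycle. We call a probability vector $\pi^\circ>0$ *balanced* if there are numbers $\sigma_\theta>0$ with

$$
\tau_k(\theta)/\kappa\le\sigma_\theta\pi_k^\circ\le\tau_k(\theta)\qquad\text{for all }\theta\text{ and }k\in S(\theta).\tag{13}
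$$

**Theorem 3 (Guarantee from the critical values).** *Let Assumption 3 hold, with no conflicting agents.*

*i) A balanced vector is obtained by taking $\pi_k^\circ$ proportional to the largest product of the quantities $\text{gain}/\kappa$ along a walk that starts at $k$. The empty walk is allowed and has product one.*

*ii) Every balanced vector satisfies*

$$
\Phi_\Sigma/\kappa\le\Phi(\pi^\circ)\le\Phi^\star\le\Phi_\Sigma.\tag{14}
$$

*iii) For any nonempty sets $S(\theta)$ and any positive numbers $\tau_k(\theta)$, the infimum of $\Phi^\star/\Phi_\Sigma$ over the tasks with these sets and critical values is exactly $1/\kappa$.*

*Proof:* See Appendix D. ∎

For comparison, the lower bound in [1, Thm. 2] is the smallest individual exponent, which is zero as soon as one agent is uninformative.

### C. Interesting cases

The three cases in [1, Sec. III-C] are identical agents, accurate models, and Gaussian models with noise levels $\varepsilon_k$. Their critical values are, respectively, independent of $k$, equal to $1$, and equal to $1/(1+\varepsilon_k)$. All three have $\kappa=1$. Under Assumption 3, Theorem 1 shows that the eigenvectors found there are optimal among all persistent policies. The next two cases allow the hypotheses to compete.

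**Corollary 1 (Mismatched Gaussian models).** *Let Assumption 3 hold and let $\Phi^\star>0$. If each $x_{k,i}(\theta)$ is Gaussian with variance $\rho_k(\theta)>0$, then the optimal vector is unique and satisfies*

$$
\pi_k=\frac{2\max\{0,\sum_\theta\alpha_\theta d_k(\theta)\}}{\sum_\theta\alpha_\theta s_\theta\rho_k(\theta)},\tag{15}
$$

*with $\alpha_\theta$ and $s_\theta$ as in Theorem 2.*

*Proof:* Substitute $\Lambda_k(t;\theta)=d_k(\theta)t+\rho_k(\theta)t^2/2$ into (12), and use Theorem 2 iii). ∎

**Corollary 2 (Unknown true state).** *Suppose that each possible true state has its own joint signal law satisfying Assumption 2. Replace $p_{k,i}$ by its sum over the true states. Then Theorems 1 and 2 hold with $\theta$ ranging over the ordered pairs of a true and a wrong hypothesis.*

*Proof:* The proofs use the law of only one vector $x_i(\theta)$ at a time. These laws need not come from a common $f$. ∎

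### D. Practical aspects on the design of combination policies

*1) Construction of combination policies:* Given a static policy, put $\varphi_{\ell k}=a_{\ell k}\pi_k$ on each edge. Then

$$
\varphi\ge0,\qquad\sum_\ell\varphi_{\ell k}=\sum_\ell\varphi_{k\ell}=\pi_k,\qquad\mathbf 1^\top\pi=1.\tag{16}
$$

A flow with equal inflow and outflow at every node is a nonnegative combination of cycle flows [15]. Hence (16) is solvable exactly when $\pi\in\overline{\mathcal P}$, and $\mathcal P\subseteq\overline{\mathcal P}$.

Conversely, a relative interior point of $\overline{\mathcal P}$ can be written as $\pi=\sum_\Gamma\beta_\Gamma\mathbf 1_\Gamma/|\Gamma|$ with all $\beta_\Gamma>0$. Send the amount $\beta_\Gamma/|\Gamma|$ around each cycle. The resulting flow solves (16), and it is positive on every edge because every edge lies on a cycle. Then $a_{\ell k}=\varphi_{\ell k}/\pi_k$ is a static policy with eigenvector $\pi$.

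*2) Computation of the optimal eigenvector:* For $c>0$, we have $\Phi(\pi)\ge c$ if and only if there are $t_\theta>0$ with

$$
t_\theta\,G(\pi/t_\theta;\theta)\ge c\,t_\theta\qquad\text{for all }\theta.\tag{17}
$$

The left side is the perspective of a concave function, so it is jointly concave in $(\pi,t_\theta)$. The same device is used for chance constraints in [18]. Thus (16)–(17) is a convex feasibility problem. Bisection on $c$ yields an $\epsilon$-optimal eigenvector for every task, without enumerating cycles.

## IV. Minimizing Adaptation Time

Fix $0<u<\infty$ and $b\ge0$, and let $n=\lceil u/\delta\rceil$. Suppose that recursion (2) starts at time $i-n$ with every log-belief ratio equal to $-b$. The case $b=0$ gives the uniform initial beliefs of [1, Thm. 4]. The case $b>0$ describes recovery from wrong beliefs.

Let $\mathcal E_{u,b}$ be the exponent (3) computed from the resulting error probabilities at time $i$. The limit superior over $i$ expresses that the policy does not know when adaptation will be needed. For a static policy these probabilities do not depend on $i$.

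With $q=e^{-u}$, define

$$
G_{u,b}(w;\theta)=-\int_q^1\frac{\Lambda(-rw;\theta)}{r}\,dr-qb\,\mathbf 1^\top w.\tag{18}
$$

Define $\Phi_{u,b}(\pi)$, $\Phi_{u,b}^\star$, and $I_{u,b}$ by using $G_{u,b}$ in (5)–(7).

**Theorem 4 (Optimal transient exponent).** *A static policy has $\mathcal E_{u,b}=\Phi_{u,b}(\pi)$, and $\Phi^\star_{u,b}$ is given by (11) with $I_{u,b}$ in place of $I$. If $b>0$, every policy satisfies $\mathcal E_{u,b}\le\Phi^\star_{u,b}$. If $b=0$, this inequality holds under either condition of Theorem 1 ii).*

*Proof:* See Appendix B. ∎

The concave function $r\mapsto-\Lambda(-r\pi;\theta)$ is positive only on an interval that starts at zero. It follows that $\Phi_{u,b}(\pi)\le\Phi(\pi)$ and that $\Phi_{u,0}(\pi)$ is nondecreasing in $u$. Since $G_{u,b}\to G$ pointwise, $\Phi_{u,b}^\star\to\Phi^\star$ as $u\to\infty$. Thus, once recovery from wrong beliefs is required, $\Phi^\star$ limits all policies, persistent or not.

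For $0<c<\Phi^\star$, the time needed to reach exponent $c$ from uniform beliefs is, to leading order,

$$
\mathsf T(\pi,c)=\delta^{-1}\inf\{u:\Phi_{u,0}(\pi)\ge c\}.
$$

Define $\mathsf T^\star(c)$ in the same way from $\Phi_{u,0}^\star$. This benchmark may use a different policy for each target $c$.

**Theorem 5 (Adaptation time at any SNR).** *Let Assumption 3 hold, with no conflicting agents, and let $\pi^\circ$ be balanced. For every $u>0$,*

$$
\Phi_{u',0}(\pi^\circ)\ge\Phi^\star_{u,0}/\kappa,\qquad\text{where }u'=u+1-e^{-u}.\tag{19}
$$

*In particular, if $\kappa=1$, then $\pi^\circ$ is optimal in steady state and*

$$
\mathsf T(\pi^\circ,c)\le\mathsf T^\star(c)+\frac{1-e^{-\delta\mathsf T^\star(c)}}{\delta}\le\min\Big\{2\mathsf T^\star(c),\ \mathsf T^\star(c)+\frac1\delta\Big\}.\tag{20}
$$

*For no $u$ can $u'$ be replaced by a smaller number, even for two agents, two hypotheses, and accurate models.*

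*Proof:* See Appendix E. ∎

For accurate models the uniform vector is balanced, so (20) applies to every doubly stochastic static policy.

In the Gaussian case, maximizing (18) along $s\pi$ gives $\Phi_{u,0}(\pi)=\tanh(u/2)\Phi(\pi)$. The best steady-state policy is then also the fastest, in agreement with [1]. In general it need not be, and Theorem 5 gives the exact worst-case delay when $\kappa=1$.

## V. Examples

For independent Gaussian log-likelihood ratios and a consistent $\pi$, (5) gives $\Phi(\pi,\theta)=(\sum_k\pi_kd_k(\theta))^2/\sum_k\pi_k^2\rho_k(\theta)$.

*Example 1 (Competing hypotheses).* Two fully connected agents observe independent standard Gaussian signals. Their likelihoods are Gaussian with unit variance. The means under $(\theta_1,\theta_2,\theta_3)$ are $(1,3,-3)$ for agent 1 and $(1,-3,3)$ for agent 2. Both agents are informative for both wrong hypotheses, and

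$$
\Phi(\pi,\theta_2)=\frac4{\pi_1^2+4\pi_2^2},\qquad\Phi(\pi,\theta_3)=\frac4{4\pi_1^2+\pi_2^2}.
$$

The bound of [1] is $\Phi_\Sigma=5$. Its candidate eigenvectors $(4/5,1/5)$ and $(1/5,4/5)$ achieve only $20/13$. The vector $(1/2,1/2)$ satisfies (15) with $\alpha=(1/2,1/2)$ and $s_\theta=8/5$. Hence $\Phi^\star=16/5$, and no policy does better.

*Example 2 (Effect of the cycles).* Take $N\ge2$ independent, identical, informative Gaussian agents on a bidirectional star, with a self-loop only at the center. By (8), $\overline{\mathcal P}$ consists of the probability vectors that give the center weight at least $1/2$. The optimal gain over a single agent is therefore $4(N-1)/N$. With self-loops at all agents it would be $N$.

*Example 3 (Need for persistence).* Take two hypotheses and two fully connected agents, where agent 1 is informative and agent 2 is uninformative. Let both columns of $A_i$ equal $((1-\delta)^i,\,1-(1-\delta)^i)^\top$. From uniform beliefs, $\lambda_{k,i}=\delta(1-\delta)^i\sum_{j\le i}x_{1,j}$. Hence $p_{k,i}\to0$ and $\mathcal E=\infty$. This policy cancels the discounting and gives up adaptation.

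## VI. Concluding Remarks

We determined the best error exponent that the combination policy can deliver in ASL, both in steady state and during the transient. Static matrices are enough to approach it. Their optimal centralities balance several wrong hypotheses at once and can be found by convex programming and bisection.

Our converse does not cover weights that depend on the observations. The delay bound (20) concerns uniform initial beliefs. It also remains to compare the subexponential factors of matrices that share the optimal eigenvector, for which the methods of [6], [12] may be useful.

## Appendix A: Useful Properties for the Proofs

Appendices A and B treat the steady state and the transient together. We drop the subscripts $u,b$ and set $q=0$ in steady state. When $\theta$ is fixed, we omit it as well. Write

$$
G(w)=F(w)-qb\,\mathbf 1^\top w,\qquad F(w)=-\int_q^1\frac{\Lambda(-rw)}r\,dr.
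$$

Since $\Lambda$ is finite, it is smooth, and $\nabla F(w)=\int_q^1\nabla\Lambda(-rw)\,dr$. Let $w_S$ denote the restriction of $w$ to $S$.

**Lemma 1 (Useful properties).** *There are constants $K,\gamma>0$ such that the following hold for every $\theta$.*

*i) $F$ depends only on $w_S$, is strictly concave in $w_S$, and satisfies $F(w)\le K-2\gamma\|w_S\|_1$.*

*ii) $I$ is convex and nonnegative, with compact sublevel sets. Moreover, $G(w)\le I(y)+w^\top y$, with equality if and only if $y=\nabla G(w)$.*

*iii) For every probability vector $\pi$, the maximum in (5) is attained at some $s\ge0$, and*

$$
\Phi(\pi,\theta)=\min\{I(y):\pi^\top y\le0\}=I(\nabla G(s\pi)).\tag{21}
$$

*iv) The vector $y^0=-qb\mathbf 1-\gamma\mathbf 1_S$ satisfies $I(y^0)\le K$. If $I(y)<\infty$ and $0<\epsilon<1$, then $(1-\epsilon)y+\epsilon y^0=\nabla G(w)$ for some $w$.*

*Proof:* i) For $k\in S$, the two likelihoods in (1) are distinct probability laws with the same null sets. Hence $x_{k,i}$ takes both signs with positive probability. By Assumption 2, every open orthant of $\mathbb R^S$ then has positive probability.

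It follows that $w^\top x_i$ is nonconstant whenever $w_S\ne0$, so $\Lambda$ is strictly convex in $w_S$. It also follows that $\Lambda(w)\ge a_0\|w_S\|_1-K_0$ for some $a_0,K_0>0$. Jensen's inequality gives $\Lambda(w)\ge-\|d\|_\infty\|w_S\|_1$. Using the last bound on $[q,\bar r]$ and the previous one on $[\bar r,1]$ yields

$$
F(w)\le\big[(\bar r-q)\|d\|_\infty-(1-\bar r)a_0\big]\|w_S\|_1+K_0\log(1/\bar r).
$$

The bracket is negative for $\bar r>q$ close to $q$.

ii) The function $I$ is a supremum of affine functions, so it is convex and lower semicontinuous. Taking $w=0$ gives $I\ge0$. Taking $w=-y/\|y\|$ gives $I(y)\ge\|y\|+\min_{\|w\|=1}G(w)$, so the sublevel sets are bounded. The last claim is the first-order condition for the concave problem (7).

iii) If $\pi_S=0$, the maximum occurs at $s=0$. Otherwise it exists by i). At a maximizer, $y=\nabla G(s\pi)$ satisfies $\pi^\top y\le0$ and $s\pi^\top y=0$. Hence $I(y)=G(s\pi)$ by ii). Any other $y$ with $\pi^\top y\le0$ satisfies $I(y)\ge G(s\pi)$, again by ii).

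iv) By i), $G(w)-w^\top y^0\le K-\gamma\|w_S\|_1$. Finiteness of $I(y)$ forces $y_k=-qb$ for $k\notin S$. Therefore $G(w)-w^\top[(1-\epsilon)y+\epsilon y^0]$ depends only on $w_S$, and it is at most $(1-\epsilon)I(y)+\epsilon(K-\gamma\|w_S\|_1)$. It thus has a maximizer, where its gradient vanishes. ∎

Let $r_m=(1-\delta)^m$. Take $n=\lceil u/\delta\rceil$ in the transient case and $n=\lceil\delta^{-2}\rceil$ in steady state, so that $r_n\to q$ as $\delta\to0$. Since $\delta r_m=r_m-r_{m+1}$, every continuous function $\psi$ on $[0,1]$ satisfies

$$
\delta\sum_{m=0}^{n-1}r_m\psi(r_m)\longrightarrow\int_q^1\psi(r)\,dr.\tag{22}
$$

In steady state this also holds with $n=\infty$. For $i\ge n$, iterating (2) gives

$$
\lambda_{k,i}=-qb+R+\delta\sum_{m=0}^{n-1}r_m\,(A_{i-m}\cdots A_ie_k)^\top x_{i-m}.\tag{23}
$$

In the transient case, $R=(q-r_n)b$. In steady state, $R$ is $r_n$ times a convex combination of the entries of $\lambda_{i-n}$.

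Let $\mathcal A$ denote the entire matrix sequence. Induction in (2) gives $\mathbb E[\|\lambda_j\|_\infty|\mathcal A]\le\max\{\|\lambda_0\|_\infty,\mathbb E\|x_1\|_\infty\}$. Thus, in both cases, $\mathbb E[|R|\,|\mathcal A]=o(1)$. Given $\mathcal A$, the variable $R$ is independent of the last $n$ observations. Here and below, $o(1)$ terms are uniform in $k$, $i$, and the realization of $\mathcal A$.

**Lemma 2 (Change of measure).** *Fix $\theta$, $w\in\mathbb R^N$, and $\zeta>0$, and let*

$$
\mathsf m_{k,i}=-qb+\delta\sum_{m=0}^{n-1}r_m\,(A_{i-m}\cdots A_ie_k)^\top\nabla\Lambda(-r_mw).\tag{24}
$$

*Whenever $\mathsf m_{k,i}\le-\zeta$,*

$$
\mathbb P[\lambda_{k,i}\le0\,|\,\mathcal A]\ge\exp\{-[I(\nabla G(w))+o(1)]/\delta\}.
$$

*Proof:* Condition on $\mathcal A$, and define $d\mathbb Q=e^Zd\mathbb P$ with

$$
Z=\sum_{m=0}^{n-1}\big[-r_mw^\top x_{i-m}-\Lambda(-r_mw)\big].
$$

Under $\mathbb Q$, the vectors $x_{i-m}$ are independent, with means $\nabla\Lambda(-r_mw)$ and uniformly bounded covariances. The law of $R$ is unchanged.

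Since $\delta^2\sum_mr_m^2\le\delta$, both $\lambda_{k,i}-R$ and $\delta Z$ have variance $O(\delta)$ under $\mathbb Q$. The first has mean $\mathsf m_{k,i}$. By (22), the mean of the second tends to $F(w)-w^\top\nabla F(w)=I(\nabla G(w))$.

By the inequalities of Chebyshev and Markov, the event

$$
E=\{\lambda_{k,i}\le0,\ \delta Z\le\mathbb E_{\mathbb Q}[\delta Z]+\delta^{1/4}\}
$$

has $\mathbb Q$-probability at least $1/2$ for small $\delta$. The claim follows from $\mathbb P[E|\mathcal A]=\mathbb E_{\mathbb Q}[e^{-Z}\mathbf 1_E]$. ∎

**Lemma 3 (Static policies).** *A static policy has $\mathcal E=\Phi(\pi)$, and the limit over $\delta$ in (3) exists.*

*Proof:* For $s\ge0$, Markov's inequality gives $\mathbb P[\lambda_{k,i}\le0]\le\mathbb Ee^{-s\lambda_{k,i}/\delta}$. In the transient case,

$$
\delta\log\mathbb Ee^{-s\lambda_{k,i}/\delta}=sbr_n+\delta\sum_{m=0}^{n-1}\Lambda(-sr_mA^{m+1}e_k).
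$$

In steady state, the limit as $i\to\infty$ is the same expression with $n=\infty$ and without the first term.

The function $\Lambda$ is locally Lipschitz and $A^me_k\to\pi$ geometrically. Replacing $A^{m+1}e_k$ by $\pi$ therefore changes the expression by $O(\delta)$. By (22), it converges to $-G(s\pi)$. Optimizing over $s$ and taking a union bound over $\theta$ shows that the exponent is at least $\Phi(\pi)$.

Conversely, fix $\theta$, let $s$ maximize (5), and put $w=s'\pi$ with $s'>s$. Strict concavity gives $\pi^\top\nabla G(w)<0$. By (22), $\mathsf m_{k,i}\to\pi^\top\nabla G(w)$. Lemma 2 then bounds the exponent by $G(w)-w^\top\nabla G(w)$, which tends to $\Phi(\pi,\theta)$ as $s'\downarrow s$. ∎

## Appendix B: Proof of Theorems 1 and 4

The statement about static policies is Lemma 3. Let $D$ be the right side of (11). The choice $y_\theta=y_\theta^0$ from Lemma 1 iv) is feasible and has finite cost. Since the sublevel sets of $I$ are compact, the minimum is attained. Fix a minimizer $(\alpha,\{y_\theta\})$, and put $z=\sum_\theta\alpha_\theta y_\theta$.

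### A. The formula for the optimal exponent

If $\pi\in\overline{\mathcal P}$, then $\pi^\top z\le0$, so $\pi^\top y_\theta\le0$ for some $\theta$. By (21),

$$
\Phi(\pi)\le D\qquad\text{for all }\pi\in\overline{\mathcal P}.\tag{25}
$$

This settles the case $D=0$. Otherwise, take $0\le c<D$. Each set $\{y:I(y;\theta)\le c\}$ is compact and convex, and it contains $\nabla G(0;\theta)$. Let $\mathcal K$ be the convex hull of their union. It is compact.

Every point of $\mathcal K$ has the form $\sum_\theta\alpha'_\theta y'_\theta$ with all $I(y'_\theta;\theta)\le c$. Since $c<D$, each such point has a positive sum over some cycle. The minimax theorem for bilinear functions on compact convex sets gives

$$
\max_{\pi\in\overline{\mathcal P}}\min_{y\in\mathcal K}\pi^\top y=\min_{y\in\mathcal K}\max_{\pi\in\overline{\mathcal P}}\pi^\top y>0.
$$

Since $\mathcal P$ is dense in $\overline{\mathcal P}$, some $\pi\in\mathcal P$ satisfies $\pi^\top y>0$ on $\mathcal K$. By (21), $\Phi(\pi)>c$. Hence $\Phi^\star=D$.

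### B. The converse for general policies

The idea is to tilt the data toward the vectors $y_\theta$ and then average over time, agents, and hypotheses.

*Step 1: Choice of the tilts.* Fix $0<\epsilon<1$. By Lemma 1 iv), there are vectors $w_\theta$ with $\nabla G(w_\theta;\theta)=(1-\epsilon)y_\theta+\epsilon y_\theta^0$. Convexity gives $I(\nabla G(w_\theta;\theta);\theta)\le D+\epsilon K$. Moreover,

$$
\sum_\theta\alpha_\theta\nabla G(w_\theta;\theta)=(1-\epsilon)z-\epsilon\chi,\qquad\chi=qb\mathbf 1+\gamma\sum_\theta\alpha_\theta\mathbf 1_{S(\theta)}.\tag{26}
$$

Let $\mathsf m_{k,i}(\theta)$ be the quantity (24) for $w_\theta$. We have $|\mathsf m_{k,i}(\theta)|\le K_1$, where $K_1$ does not depend on $\delta$, $k$, $i$, or $\mathcal A$.

*Step 2: An average centrality.* Let $W$ be any window of $\lceil\delta^{-2}\rceil$ consecutive times, all at least $n$. Put $T=\max W+B$, with $B$ from (9) if the policy is persistent and $B=1$ otherwise. Define the probability vectors

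$$
\nu_{T+1}=\mathbf 1/N,\qquad\nu_j=A_j\nu_{j+1}\quad(1\le j\le T),\qquad\bar\nu=\frac1{|W|}\sum_{i\in W}\nu_i.
$$

Given $\mathcal A$, these $\nu_j$ are the marginals of a chain that runs backward in time. At time $j$ it moves from $k$ to $\ell$ with probability $[A_j]_{\ell k}$. Read forward, its trajectory over $W$ is a walk in the graph.

Removing cycles from this walk one at a time leaves at most $N$ nodes. The sum of $z$ over each removed cycle is nonpositive. Averaging over the trajectories gives

$$
\bar\nu^\top z\le N\|z\|_\infty/|W|=o(1).\tag{27}
$$

We also have

$$
\mathbb E[\bar\nu^\top\chi]\ge c_0>0,\tag{28}
$$

with $c_0$ independent of $\delta$ and $W$, in each of the three cases covered by the theorems:

- If $qb>0$, take $c_0=qb$.
- If $S(\theta)=\mathcal N$ for all $\theta$, take $c_0=\gamma$.
- If the policy is persistent, then $\nu_i=A_i\cdots A_{i+B-1}\nu_{i+B}$ gives $\mathbb E\nu_i\ge\eta\mathbf 1$ for $i\in W$. Take $c_0=\eta\gamma$.

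*Step 3: Averaging the tilted means.* Given $\mathcal A$, draw $i$ uniformly from $W$, then draw $k$ from $\nu_{i+1}$, and draw $\theta$ independently from $\alpha$. For fixed $i$, the average of $A_{i-m}\cdots A_ie_k$ over $k$ is $\nu_{i-m}$. In addition,

$$
\Big\|\frac1{|W|}\sum_{i\in W}\nu_{i-m}-\bar\nu\Big\|_1\le\frac{2m}{|W|},\qquad\delta\sum_{m\ge0}r_m\frac{2m}{|W|}\le2\delta.
$$

Together with (22), (24), and (26), this yields

$$
\mathbb E[\mathsf m_{k,i}(\theta)\,|\,\mathcal A]=(1-\epsilon)\bar\nu^\top z-\epsilon\,\bar\nu^\top\chi+o(1).
$$

Put $\zeta=\epsilon c_0/3$. By (27) and (28), $\mathbb E\,\mathsf m_{k,i}(\theta)\le-2\zeta$ for small $\delta$. Since $\mathsf m_{k,i}(\theta)\ge-K_1$, the event $\{\mathsf m_{k,i}(\theta)\le-\zeta\}$ has probability at least $\zeta/K_1$.

*Step 4: The error probability.* Apply Lemma 2 on this event. The entries of $\nu_{i+1}$ are at most one, so

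$$
\frac1{|W|}\sum_{i\in W}\sum_{k=1}^Np_{k,i}\ge\frac\zeta{K_1}\exp\Big\{-\frac{D+\epsilon K+o(1)}\delta\Big\}.
$$

The bound is uniform in the position of $W$, which can be arbitrarily late. Hence $\mathcal E\le D+\epsilon K$. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Since $\Phi(\pi,\theta)>0$, the vector $\pi$ does not vanish on $S(\theta)$. By Lemma 1 i), $s_\theta$ is therefore unique and positive.

i) Suppose that $\alpha$ satisfies the stated condition. Set $y_\theta=\nabla G(s_\theta\pi;\theta)$ on the support of $\alpha$, and $y_\theta=\nabla G(0;\theta)$ elsewhere. This choice is feasible in (11), and its cost is $\Phi(\pi)$ by (21). Thus $\Phi^\star\le\Phi(\pi)$, and (25) gives equality.

Conversely, let $\Phi(\pi)=\Phi^\star$, and take any minimizer $(\alpha,\{y_\theta\})$ of (11). By Lemma 1 ii),

$$
\Phi^\star\le G(s_\theta\pi;\theta)\le I(y_\theta;\theta)+s_\theta\pi^\top y_\theta\le\Phi^\star+s_\theta\pi^\top y_\theta.\tag{29}
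$$

Hence $\pi^\top y_\theta\ge0$ for all $\theta$. Feasibility gives $\sum_\theta\alpha_\theta\pi^\top y_\theta\le0$, so (29) is a chain of equalities whenever $\alpha_\theta>0$. For these hypotheses, $\Phi(\pi,\theta)=\Phi(\pi)$ and $y_\theta=\nabla G(s_\theta\pi;\theta)$. This is the required condition.

ii) Put $z=\sum_\theta\alpha_\theta\nabla G(s_\theta\pi;\theta)$. With self-loops at all agents, the cycle inequalities reduce to $z\le0$. Each $s_\theta$ is an interior maximizer, so $\pi^\top z=0$. Thus $z\le0$ holds exactly when $z_k=0$ on the support of $\pi$ and $z_k\le0$ elsewhere.

By independence, $\partial_kG(w;\theta)$ equals $-\Lambda_k(-w_k;\theta)/w_k$ for $w_k>0$, and it equals $d_k(\theta)$ for $w_k=0$. Substitution gives (12).

iii) Suppose that there are no uninformative agents. Lemma 1 i) confines the maximizer in (5) to $[0,K/(2\gamma)]$. Hence $\Phi$ is continuous and has a maximizer on $\overline{\mathcal P}$.

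For uniqueness, fix a minimizer of (11) and a hypothesis with $\alpha_\theta>0$. By the proof of i), every optimal $\pi$ satisfies $\nabla G(s_\theta\pi;\theta)=y_\theta$. Strict concavity makes $\nabla G$ injective. This determines $s_\theta\pi$, and therefore $\pi$.

Now let Assumption 3 hold with no conflicting agents. Take positive vectors $\pi^{(j)}$ with $\Phi(\pi^{(j)})\to\Phi^\star$, and let $s_\theta^{(j)}>0$ be their maximizers. By Lemma 1 i), the products $s_\theta^{(j)}\pi_k^{(j)}$ with $k\in S(\theta)$ are bounded. Along a subsequence they converge to numbers $w_{k\theta}\ge0$, and

$$
\sum_{k\in S(\theta)}g_k(w_{k\theta};\theta)\ge\Phi^\star\qquad\text{for all }\theta.
$$

Consider the linear map that sends $(\log\pi_k,\log s_\theta)$ to the array of sums $\log\pi_k+\log s_\theta$, indexed by the pairs with $w_{k\theta}>0$. Its range is closed, so it contains the array $(\log w_{k\theta})$. The map also has a linear right inverse on its range. We can therefore multiply $\pi_k^{(j)}$ and $s_\theta^{(j)}$ by factors tending to one so that their products equal $w_{k\theta}$ exactly on these pairs.

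On the remaining pairs, the products are positive and tend to zero. Since $d_k(\theta)>0$, their contributions $g_k$ are eventually nonnegative. For large $j$, the adjusted vector, once normalized, is positive and attains $\Phi^\star$. ∎

## Appendix D: Proof of Theorem 3

i) The product of $\text{gain}/\kappa$ along a closed walk is at most one. The maximum that defines $\pi_k^\circ$ is therefore attained on a simple path, and it is at least one. Prepending the arc $k\to\ell$ to an optimal walk from $\ell$ gives

$$
\frac{\pi_\ell^\circ}{\tau_\ell(\theta)}\le\kappa\,\frac{\pi_k^\circ}{\tau_k(\theta)}\qquad\text{for all }k,\ell\in S(\theta).
$$

Hence (13) holds with $\sigma_\theta=\min_{\ell\in S(\theta)}\tau_\ell(\theta)/\pi_\ell^\circ$.

ii) The function $g_k(\cdot;\theta)$ is concave and vanishes at zero. By (13), $g_k(\sigma_\theta\pi_k^\circ;\theta)\ge g_k(\tau_k(\theta);\theta)/\kappa$ for $k\in S(\theta)$. Summing over $k$ and minimizing over $\theta$ gives (14).

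iii) We construct tasks in which underweighting an agent costs a proportional amount, while overweighting it is ruinous.

*A family of laws.* For $a,\tau,M>0$, let $\mathsf D(a,\tau,M)$ be the law on $\{a,-M\}$ that gives the point $-M$ the probability

$$
\frac{1-e^{-\tau a}}{e^{\tau M}-e^{-\tau a}}.
$$

The function $h(t)=-\log\mathbb Ee^{-tx}$ of this law satisfies $h(\tau)=0$ and $h(t)\le at$ for $t\ge0$. As $M\to\infty$,

$$
h(t)\to at\ \text{ for }0\le t<\tau,\qquad h(t)\to-\infty\ \text{ for }t>\tau.\tag{30}
$$

The integral $g(t)=\int_0^th(r)\,dr/r$ decreases beyond $\tau$. By dominated convergence and Fatou's lemma, for every $\epsilon>0$,

$$
g(t)\le a\min\{t,\tau\},\qquad g(\tau)\to a\tau,\qquad g((1+\epsilon)\tau)\to-\infty.\tag{31}
$$

Any array of such laws arises from a learning task. Give the signal of agent $k$ one coordinate $\xi^\theta$ for each $\theta$ with $k\in S(\theta)$. Let these coordinates be independent with laws $\mathsf D(a_{k\theta},\tau_k(\theta),M)$. Let $L_k(\cdot|\theta_1)$ be the product of the laws $\mathsf D(a_{k\theta},1,M)$. Set $L_k(\xi|\theta)=L_k(\xi|\theta_1)e^{-\xi^\theta}$ if $k\in S(\theta)$, and $L_k(\cdot|\theta)=L_k(\cdot|\theta_1)$ otherwise. These are probability mass functions with a common support, and the log-likelihood ratio for $k\in S(\theta)$ is $\xi^\theta$.

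*A critical walk.* Take a shortest closed walk $k_1\to\dots\to k_m\to k_{m+1}=k_1$ with geometric mean $\kappa$. Let its labels be $\vartheta_1,\dots,\vartheta_m$.

These labels are distinct. Indeed, suppose that $\vartheta_i=\vartheta_j$ with $i<j$. Replace the two arcs by $k_i\to k_{j+1}$ and $k_j\to k_{i+1}$, with the same label. This splits the walk into two shorter closed walks with the same total length and the same total product. One of them has geometric mean at least $\kappa$, a contradiction.

*The task.* Fix $0<\epsilon<1$. Choose $a_{k\theta}\tau_k(\theta)=\epsilon$ if $\theta=\vartheta_j$ for some $j$ and $k\ne k_j$. Choose $a_{k\theta}\tau_k(\theta)=1$ otherwise. By (31), we can take $M$ so large that $\Phi_\Sigma\ge1-\epsilon$ and $g_k((1+\epsilon)\tau_k(\theta);\theta)<-N$ for all $\theta$ and $k\in S(\theta)$.

For any positive $\pi$, the ratios

$$
\frac{\pi_{k_j}/\tau_{k_j}(\vartheta_j)}{\pi_{k_{j+1}}/\tau_{k_{j+1}}(\vartheta_j)},\qquad j=1,\dots,m,
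$$

have product $\kappa^{-m}$. Pick a $j$ whose ratio is at most $1/\kappa$, and let $s\ge0$.

If $s\pi_{k_{j+1}}\ge(1+\epsilon)\tau_{k_{j+1}}(\vartheta_j)$, then $G(s\pi;\vartheta_j)<0$. Otherwise, $s\pi_{k_j}/\tau_{k_j}(\vartheta_j)\le(1+\epsilon)/\kappa$, and (31) gives $G(s\pi;\vartheta_j)\le(1+\epsilon)/\kappa+N\epsilon$. Therefore

$$
\frac{\Phi^\star}{\Phi_\Sigma}\le\frac{(1+\epsilon)/\kappa+N\epsilon}{1-\epsilon}.
$$

Letting $\epsilon\to0$ and using ii) proves the claim. ∎

## Appendix E: Proof of Theorem 5

### A. The delay bound

Fix $\theta$. For $k\in S(\theta)$, let

$$
h_k(r)=-\Lambda_k(-\tau_k(\theta)r;\theta),\qquad J_{k,u}(t)=\int_{e^{-u}}^1\frac{h_k(tr)}r\,dr.
$$

Then $G_{u,0}(w;\theta)=\sum_{k\in S(\theta)}J_{k,u}(w_k/\tau_k(\theta))$. Each $J_{k,u}$ is concave and vanishes at zero. For $t>0$, it equals the integral of $h_k(r)/r$ over $[qt,t]$.

The function $h_k$ is concave with zeros at $0$ and $1$. On $(0,1)$, the ratio $h_k(r)/r$ is therefore nonnegative and nonincreasing, and the ratio $h_k(r)/(1-r)$ is nonnegative and nondecreasing. Since $h_k\le0$ beyond $1$, we also have $J_{k,u}(t)\le J_{k,u}(1)$ for $t>1$.

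Put $q'=e^{-u'}<q$ and $t_0=(1-q)/(1-q')<1$. We claim that this one value serves every agent:

$$
J_{k,u'}(t_0)\ge\max_{t\ge0}J_{k,u}(t).\tag{32}
$$

It suffices to consider $t\in(0,1]$. Let $\Delta=\mathbf 1_{[q't_0,\,t_0]}-\mathbf 1_{[qt,\,t]}$, so that

$$
J_{k,u'}(t_0)-J_{k,u}(t)=\int_0^1\Delta(r)\frac{h_k(r)}r\,dr.
$$

The choices of $u'$ and $t_0$ give

$$
\int_0^1\Delta(r)\,dr=(1-q)(1-t)\ge0,\qquad\int_0^1\Delta(r)\frac{1-r}r\,dr=(1-q)t\ge0.
$$

If $t>t_0$, then $qt>q't_0$. Hence $\Delta\ge0$ to the left of $t_0$ and $\Delta\le0$ to its right. The monotonicity of $h_k(r)/r$ yields

$$
\int_0^1\Delta(r)\frac{h_k(r)}r\,dr\ge\frac{h_k(t_0)}{t_0}\int_0^1\Delta(r)\,dr\ge0.
$$

If $t\le t_0$, then $\Delta\le0$ to the left of $t_1=q't_0$ and $\Delta\ge0$ to its right. The monotonicity of $h_k(r)/(1-r)$ yields

$$
\int_0^1\Delta(r)\frac{h_k(r)}r\,dr\ge\frac{h_k(t_1)}{1-t_1}\int_0^1\Delta(r)\frac{1-r}r\,dr\ge0.
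$$

This proves (32).

Now take $s=t_0\sigma_\theta$. By (13), $s\pi_k^\circ/\tau_k(\theta)\in[t_0/\kappa,\,t_0]$. Concavity and (32) give, for every probability vector $\pi$,

$$
\Phi_{u',0}(\pi^\circ,\theta)\ge\frac1\kappa\sum_{k\in S(\theta)}\max_{t\ge0}J_{k,u}(t)\ge\frac1\kappa\,\Phi_{u,0}(\pi,\theta).
$$

Minimizing over $\theta$ and taking the supremum over $\pi$ proves (19).

For $\kappa=1$, steady-state optimality follows from (14). Letting $u\downarrow\delta\mathsf T^\star(c)$ in (19) gives the first inequality in (20). The second follows from $1-e^{-u}\le\min\{u,1\}$.

### B. Sharpness

Consider two agents and two hypotheses with accurate models. Give agent 1 the log-likelihood ratio law $\mathsf D(a,1,M)$ of Appendix D. Give agent 2 the same two likelihoods in the opposite order.

Both critical values equal one, so $\kappa=1$ and $\pi^\circ=(1/2,1/2)$. Moreover, $h_2(r)=h_1(1-r)$. Hence $h_1+h_2\le a$ on $[0,1]$, and $h_1+h_2\le0$ beyond $1$. It follows that

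$$
\Phi_{v,0}(\pi^\circ)\le av\qquad\text{for all }v>0.
$$

For $\pi=(1-\epsilon,\epsilon)$, take $s=1$. By (30) and dominated convergence, as $M\to\infty$,

$$
\Phi_{u,0}(\pi)\ge J_{1,u}(1-\epsilon)+J_{2,u}(\epsilon)\longrightarrow a\big[u'-2\epsilon(1-q)\big].
$$

Given any $v<u'$, a small $\epsilon$ and a large $M$ therefore yield $\Phi_{v,0}(\pi^\circ)<\Phi_{u,0}(\pi)\le\Phi^\star_{u,0}$. ∎

## References

[1] P. Hu, V. Bordignon, S. Vlaski, and A. H. Sayed, "Optimal aggregation strategies for social learning over graphs," arXiv:2203.07065, 2022.

[2] V. Matta, V. Bordignon, and A. H. Sayed, *Social Learning: Opinion Formation and Decision-Making over Graphs*. Now Publishers, 2025.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5538–5553, 2017.

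[5] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, pp. 6053–6081, 2021.

[6] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, no. 4, pp. 442–460, 2016.

[7] P. Hu, M. Kayaalp, and A. H. Sayed, "Optimal combination policies for error exponent maximization in social learning," in *Proc. IEEE ICASSP*, 2025.

[8] D. Bajović, J. M. F. Moura, J. Xavier, and B. Sinopoli, "Distributed inference over directed networks: Performance limits and optimal design," *IEEE Trans. Signal Process.*, vol. 64, no. 13, pp. 3308–3323, 2016.

[9] V. Bordignon, M. Kayaalp, V. Matta, and A. H. Sayed, "Social learning with non-Bayesian local updates," in *Proc. EUSIPCO*, 2023.

[10] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

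[11] F. Scala, M. Carpentiero, V. Matta, and A. H. Sayed, "Performance evaluation of social learning," arXiv:2606.09176, 2026.

[12] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*. Springer, 1998.

[14] E. Seneta, *Non-negative Matrices and Markov Chains*. Springer, 1981.

[15] S. L. Kalpazidou, *Cycle Representations of Markov Processes*. Springer, 2006.

[16] P. Butkovič, *Max-linear Systems: Theory and Algorithms*. Springer, 2010.

[17] N. Krivulin, "Application of log-Chebyshev approximation and tropical algebra to multicriteria problems of pairwise comparisons," arXiv:2601.17999, 2026.

[18] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, no. 4, pp. 969–996, 2006.
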